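\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\LG}{\mathcal{L}(G)}
\newcommand{\Know}{\texttt{Know}}
\newcommand{\Obs}{\mathrm{Obs}}
\newcommand{\Tspec}{T_{\mathrm{spec}}}

\title{Pairs Are Not Always Enough:\\ On Tight Bounds for High-Order Opacity\\ in Discrete-Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the cost of verifying \emph{high-order opacity}, which requires that an intruder is never certain that the user of a discrete-event system has completed a given disambiguation task. Cui, Yin, Li and Giua proposed a test on an observer with at most $2^{n^2}$ states, where $n$ is the number of system states. We give a counterexample to this test and find the optimal exponent task by task. Each task has a \emph{width} $r$, which is $1$ or $2$ for nontrivial tasks given by state pairs. For fixed $r\ge1$, and knowledge nested through a fixed number $m\ge 1$ of agents besides the user, verification takes time $2^{(1+o(1))n^{m+r}/r!}$, up to a polynomial in the number of events. Our main result is that, for every task of width $r$, the shortest violation has length $2^{(1-o(1))n^{m+r}/r!}$ in the worst case over systems and observable event sets, already over a fixed alphabet. For logspace-uniform families of tasks we also prove a tight bound on nondeterministic space and, for growing alphabets under the Strong Exponential Time Hypothesis, a matching bound on time. For the original notion, the exponent is therefore asymptotically $n^2$ or $n^3/2$, according to whether a relation defined by the task is transitive. The method also lowers the time bound for order-2 bygone-state opacity from doubly exponential to $2^{n^2}$ times a polynomial.
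\end{abstract}

\noindent\textbf{Keywords:} Opacity, Discrete Event Systems, Partial Observation, Lower Bounds.

\section{Introduction}

A networked control system is usually watched by several parties, each with its own sensors. Opacity is the standard way to express, for a discrete-event system (DES), that a passive observer cannot become certain of a secret; see \citet{lafortune2018}. In its classical forms, the secret is something that the system has done.

\citet{cui2022} introduced \emph{high-order opacity}, where the secret is something that another observer knows. A user tries to tell apart the state pairs in a set $\Tspec$, and an intruder must never be certain that the user has succeeded. Their main result (Theorem~2 there) tests this property on a \emph{state-pair-observer}, with a stated complexity of $O(|\Sigma_a|2^{n^2})$ for a system with $n$ states and intruder alphabet $\Sigma_a$. They also note that the problem is PSPACE-hard.

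The notion has since been extended in several ways. \citet{cui2024} study general two-observer epistemic properties, with a doubly exponential procedure in general and single-exponential ones for some fragments. \citet{zhang2024} treat chains of $m+1$ agents. For a class of predicates that can be read off a detector, they obtain an $m$-fold exponential algorithm (their Theorem~6.3), which is single-exponential for two agents. \citet{zhang2026} considers knowledge about past states and verifies the resulting \emph{order-2 bygone-state opacity} in doubly exponential time. The closest quantitative lower bound that we know concerns ordinary opacity of nondeterministic automata, for which \citet{balun2023} exclude time $2^{n/(2+\varepsilon)}$ under the Strong Exponential Time Hypothesis (SETH). We know of no earlier lower bound that matches the exponent of an algorithm for high-order opacity.

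In this paper, we find that exponent, including its leading constant. We first show on a three-state system that the state-pair-observer can miss a violation, so the original theorem has to be corrected before it can be sharpened. We then attach to each task an integer $r$, its \emph{width}, and allow a chain of $m$ agents above the user; the original notion has $m=1$ and $r\le2$. For fixed $m,r\ge1$ we prove the following.
\begin{itemize}
\item High-order opacity can be verified in time $2^{B}(n|\Sigma|)^{O(1)}$, where
\begin{equation}\label{eq:B}
B=n^m\sum_{i=0}^{r}\binom{n-1}{i}=\frac{n^{m+r}}{r!}+O(n^{m+r-1}).
\end{equation}
The same holds for knowledge about past states. For order-2 bygone-state opacity, $B=n^2$ (Theorems~\ref{thm:upper} and~\ref{thm:delay}).
\item For \emph{every} task of width $r$ on sufficiently many states, there is a non-opaque system over a fixed alphabet whose shortest violation has length $2^{(1-o(1))B}$. For logspace-uniform families of tasks, detecting a violation is impossible in nondeterministic space $o(B)$. Under SETH, for growing alphabets, it is also impossible in time $2^{(1-\varepsilon)B}|\Sigma|^{O(1)}$. These lower bounds are for worst-case observable event sets (Theorem~\ref{thm:main}).
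\item For the original notion and a nontrivial task, an observer with $2^{n^2}$ states suffices if compatibility of states under $\Tspec$ is transitive, and this exponent is asymptotically optimal. For every other nontrivial task, the worst-case size is $2^{(1/2+o(1))n^3}$ (Corollary~\ref{cor:pairs}).
\end{itemize}

The lower bounds and their dependence on the task are our main contribution. The upper bounds combine the width with known ideas. Self-composition followed by determinization is standard for hyperproperties \citep{finkbeiner2015}, and pairing a forward with a backward observer is due to \citet{yin2017}. Carrying the true state along with the states that the user confuses is the idea of \citet{zhang2024}, and for $m=1$, $r\le2$ our observer is a variant of theirs. They also re-examine high-order opacity, and we claim no priority for noticing that the original test needs repair. In the lower bounds, we check a computation with one automaton per tape cell as in \citet{kozen1977}, combine this with the space hierarchy theorem as in \citet{wehar2014}, and detect one-sided errors by counting, in the spirit of \citet{schnoebelen2010}. The new step is to make almost every tuple of states, up to symmetry, a separately addressable bit.

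Section~\ref{sec:pre} fixes the model. Section~\ref{sec:width} presents the counterexample and the width. Section~\ref{sec:verify} gives the algorithms, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{System Model}

A system is a deterministic finite-state automaton $G=(X,\Sigma,\delta,x_0)$ with a partial transition function $\delta$, extended to strings as usual. We put $n=|X|$, write $\LG$ for the set of strings defined at $x_0$, and abbreviate $\delta(x_0,t)$ to $\delta(t)$. The empty string is $\epsilon$. The systems that we construct are live, i.e., each state has an outgoing transition; the algorithms do not need this.

\subsection{Intruder Model and High-Order Opacity}

Let $m\ge1$. There are agents $1,\dots,m+1$. Agent $i$ observes the events in $\Sigma_i\subseteq\Sigma$, and the natural projection $P_i$ erases all other events. Agent $1$ is the \emph{intruder} and agent $m+1$ is the \emph{user}. After $t\in\LG$, the user's state estimate is
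\[
\hat X(t)=\{\delta(s): s\in\LG,\ P_{m+1}(s)=P_{m+1}(t)\}.
\]
A \emph{task} is a family $T$ of nonempty subsets of $X$. A set of states is \emph{ambiguous} if it contains a member of $T$. A set $\Tspec\subseteq X\times X$ gives the \emph{pair task} $\{\{x,x'\}:(x,x')\in\Tspec\}$.

For $t\in\LG$, let $\Know_{m+1}(t)$ mean that $\hat X(t)$ is not ambiguous. For $i=m,\dots,2$, let
\[
\Know_i(t)\iff(\forall s\in\LG)\,[P_i(s)=P_i(t)\Rightarrow\Know_{i+1}(s)].
\]

\begin{definition}[High-Order Opacity]\label{def:hoo}
An observation $\alpha\in P_1(\LG)$ is \emph{revealing} if $\Know_2(t)$ holds for all $t\in\LG$ with $P_1(t)=\alpha$. The system is \emph{high-order opaque} if no observation is revealing.
\end{definition}

For $m=1$ and a pair task, this is the definition of \citet{cui2022}, with $\Sigma_a=\Sigma_1$ and $\Sigma_o=\Sigma_2$. For larger $m$, the intruder must never know that agent $2$ knows that \dots\ the user has completed the task.

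Call $t_1,\dots,t_m\in\LG$ a \emph{chain for $\alpha$} if $P_1(t_1)=\alpha$ and $P_i(t_i)=P_i(t_{i-1})$ for $2\le i\le m$. Unfolding the definition gives, for $\alpha\in P_1(\LG)$,
\begin{equation}\label{eq:chain}
\alpha\text{ is not revealing}\iff\hat X(t_m)\text{ is ambiguous for some chain for }\alpha .
\end{equation}

\section{Notion of Task Width}\label{sec:width}

\subsection{Motivating Example}\label{sec:example}

\emph{System Model:} Let $X=\{0,1,2\}$ and $x_0=0$, with transitions
\[
0\xrightarrow{c}1,\qquad 1\xrightarrow{c}1,\qquad 0\xrightarrow{b}2,\qquad 2\xrightarrow{a}2 .
\]

\emph{User and Intruder Models:} Let $m=1$. The intruder observes only $a$. The user observes only $b$ and wants to know the exact state, so $\Tspec=\{(x,x'):x\ne x'\}$.

\emph{Analysis:} The only string with intruder observation $a$ is $ba$, and $\hat X(ba)=\{2\}$. Hence $a$ is revealing.

In the notation of \citet{cui2022}, the state-pair-observer starts in $q=\{0,1\}^2\cup\{(2,2)\}$. The pair $(2,2)$ enables $a$, with $\Omega_{ua}(q,a)=\{\epsilon\}$. Their update then advances \emph{all} pairs of $q$ along strings that the user cannot distinguish from $a$, among them $\epsilon$. Thus $f_V(q,a)=q$. The only reachable state contains $(0,1)\in\Tspec$, so their Theorem~2 wrongly declares the system opaque.

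The pair $(0,1)$ should have been dropped, because no run that gives rise to it can continue with $a$. One must therefore remember the true state behind each piece of the user's uncertainty. The width counts how many further states have to be remembered with it.

\subsection{Width of a Task}

\begin{definition}[Width]
The \emph{width} of a task is the least $r\ge0$ such that, for every ambiguous set $S$ and every $x\in S$, there is $W\subseteq S$ with $|W|\le r$ for which $\{x\}\cup W$ is ambiguous.
\end{definition}

If the width is $0$, then either no set or every singleton is ambiguous. The user's knowledge is then constant, and we call the task \emph{trivial}. In a task of width $r$, minimal ambiguous sets have at most $r+1$ elements. Algorithms receive the task as the list of these sets.

Call two states \emph{compatible}, written $x\approx y$, if $\{x,y\}$ is not ambiguous.

\begin{proposition}\label{prop:pairs}
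A nontrivial pair task has width $1$ if $\approx$ is transitive, and width $2$ otherwise.
\end{proposition}

\begin{proof}
An ambiguous set $S$ contains states $y\not\approx z$, possibly equal, so the width is at most $2$. If $\approx$ is transitive, every $x\in S$ has $x\not\approx y$ or $x\not\approx z$, so the width is $1$. Otherwise there are states with $y\approx x\approx z$ and $y\not\approx z$. For $S=\{x,y,z\}$ and the state $x$, no $W$ with $|W|\le1$ works.
\end{proof}

Determining the exact state has width $1$, and so does deciding whether the state is faulty or normal. Locating a robot on a line of at least three positions up to neighbouring positions, $\Tspec=\{(x,x'):|x-x'|\ge2\}$, has width $2$. Narrowing the state down to at most $r<n$ candidates is the task $\binom{X}{r+1}$ of all $(r+1)$-element sets, which has width $r$.

The lower bounds use only the following consequence of the definition.

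\begin{lemma}\label{lem:F}
A task of width $r\ge1$ has an ambiguous set $F=\{x^*,y_1,\dots,y_r\}$ of size $r+1$ such that no proper subset of $F$ containing $x^*$ is ambiguous.
\end{lemma}

\begin{proof}
By minimality of $r$, there are an ambiguous $S$ and $x^*\in S$ for which a smallest admissible $W$ has exactly $r$ elements. Then $x^*\notin W$, and $F=\{x^*\}\cup W$ works.
\end{proof}

From now on $m,r\ge1$ are fixed, the task has width $r$, and $k=m+r$. Implied constants may depend on $m$ and $r$, but not on the task.

\section{Verification of High-Order Opacity}\label{sec:verify}

\subsection{State-Tuple-Observer Approach}

A tuple of strings $(t_1,\dots,t_k)$ is \emph{linked} if
\begin{equation}\label{eq:link}
P_i(t_i)=P_i(t_{i-1})\quad(2\le i\le m),\qquad P_{m+1}(t_j)=P_{m+1}(t_m)\quad(m<j\le k).
\end{equation}
Its \emph{observation} is $P_1(t_1)$. Define
\[
R(\alpha)=\{(\delta(t_1),\dots,\delta(t_k)):(t_1,\dots,t_k)\in\LG^k\text{ is linked with observation }\alpha\}.
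\]
A tuple $(x_1,\dots,x_k)\in X^k$ is \emph{ambiguous} if the set $\{x_m,\dots,x_k\}$ is. Its \emph{type} is $(x_1,\dots,x_m,W)$, where $W=\{x_{m+1},\dots,x_k\}\setminus\{x_m\}$. There are $B$ types, with $B$ as in \eqref{eq:B}, and ambiguity depends only on the type.

\begin{definition}[State-Tuple-Observer]
A \emph{move} is a linked tuple $(\sigma_1,\dots,\sigma_k)\in(\Sigma\cup\{\epsilon\})^k$. Let $V$ be the nondeterministic automaton on $X^k$ with initial state $(x_0,\dots,x_0)$ and, for each move, the transitions
\[
(x_1,\dots,x_k)\xrightarrow{P_1(\sigma_1)}(\delta(x_1,\sigma_1),\dots,\delta(x_k,\sigma_k))
\]
whenever all entries are defined. The \emph{state-tuple-observer} $\Obs(V)$ is the reachable part of the subset construction of $V$, with $\epsilon$-closures and without the empty set.
\end{definition}

Intuitively, the first $m$ coordinates follow a chain, and the last $r$ follow states that the user considers possible at the end of that chain.

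\begin{proposition}\label{prop:obs}
The set of states of $V$ reached by $\alpha$ is $R(\alpha)$. Membership in $R(\alpha)$ depends only on the type, so $\Obs(V)$ has at most $2^B$ states.
\end{proposition}

\begin{proof}
For the first claim, we show that the linked tuples are exactly the componentwise concatenations of moves. Concatenation preserves \eqref{eq:link}. Conversely, split a linked tuple one coordinate at a time, starting with one move for each event of $t_1$. Each coordinate $j>1$ is tied by \eqref{eq:link} to exactly one earlier coordinate $j'$, through some agent $i$. The $\Sigma_i$-events of $t_j$ match those of $t_{j'}$ in order; put each into the move that holds its partner. Insert every other event of $t_j$, in order, as a new move. Fill all remaining entries with $\epsilon$. Every move then satisfies the equations among the first $j$ coordinates, which completes the induction.

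For the second claim, a tuple of type $(x_1,\dots,x_m,W)$ lies in $R(\alpha)$ iff some chain for $\alpha$ ends in $x_1,\dots,x_m$ and has $W\subseteq\hat X(t_m)$.
\end{proof}

\begin{theorem}\label{thm:upper}
An observation $\alpha$ is revealing iff $R(\alpha)$ is nonempty and contains no ambiguous tuple. Consequently, high-order opacity is decidable in time $2^B(n|\Sigma|)^{O(1)}$, its violation is recognizable in nondeterministic space $O(n^k+\log|\Sigma|)$, and every non-opaque system has a revealing observation of length less than $2^B$.
\end{theorem}

\begin{proof}
Constant tuples are linked, so $R(\alpha)\ne\emptyset$ iff $\alpha\in P_1(\LG)$.

($\Rightarrow$) Suppose that a linked tuple with observation $\alpha$ ends in an ambiguous tuple. Then $\hat X(t_m)\supseteq\{\delta(t_m),\dots,\delta(t_k)\}$ is ambiguous, so $\alpha$ is not revealing by \eqref{eq:chain}.

($\Leftarrow$) Suppose that $\alpha\in P_1(\LG)$ is not revealing, and take a chain as in \eqref{eq:chain}. Apply the definition of width to $S=\hat X(t_m)$ and $x=\delta(t_m)$ to get $W$. For each state of $W$, choose a string that reaches it and has the same $P_{m+1}$-projection as $t_m$. Append these strings to the chain and pad with copies of $t_m$. This gives an ambiguous tuple in $R(\alpha)$.

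By Proposition~\ref{prop:obs}, it remains to search a graph with at most $2^B$ vertices. A successor of a subset of $X^k$ can be computed in time $(n|\Sigma|)^{O(1)}$ and space $O(n^k+\log|\Sigma|)$, and a nondeterministic search stores only the current subset.
\end{proof}

\begin{algorithm}[ht]
\caption{Verification by the state-tuple-observer}
\begin{algorithmic}[1]
\State Build $V$ and $\Obs(V)$ with $k=m+r$
\If{some state of $\Obs(V)$ contains no ambiguous tuple}
\State \Return ``not high-order opaque''
\EndIf
\State \Return ``high-order opaque''
\end{algorithmic}
\end{algorithm}

\begin{example}
In Section~\ref{sec:example} we have $m=r=1$. Here $R(\epsilon)=\{0,1\}^2\cup\{(2,2)\}$. Since the first coordinate must execute $a$, we get $R(a)=\{(2,2)\}$, and the violation is found.
\end{example}

\subsection{Knowledge about Past States}

Consider now pairs $(t,t')$ with $tt'\in\LG$, where the cut marks a past instant. Put $P_i(t,t')=(P_i(t),P_i(t'))$ and
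\[
\hat X(t,t')=\{\delta(s): ss'\in\LG,\ P_{m+1}(s,s')=P_{m+1}(t,t')\}.
\]
Define $\Know_i$ and revealing observations $(\alpha,\alpha')$ as before, with pairs in place of strings. For $K\in\mathbb N\cup\{\infty\}$, call $G$ \emph{$K$-step high-order opaque} if no $(\alpha,\alpha')$ with $|\alpha'|\le K$ is revealing. For $m=1$, $K=\infty$ and the task $\binom X2$, this is order-2 bygone-state opacity \citep[Definition~6]{zhang2026}.

\begin{theorem}\label{thm:delay}
For every $K\in\mathbb N\cup\{\infty\}$, $K$-step high-order opacity is decidable in time $2^B(n|\Sigma|)^{O(1)}$.
\end{theorem}

\begin{proof}
Let $R'(\alpha')$ be the set of states from which $V$ has a path labelled $\alpha'$, and let $A$ be the set of ambiguous tuples. A tuple lies in $R(\alpha)\cap R'(\alpha')$ iff it equals $(\delta(t_i))_i$ for some strings $t_it_i'\in\LG$ such that $(t_i)_i$ and $(t_i')_i$ are linked with observations $\alpha$ and $\alpha'$. The proof of Theorem~\ref{thm:upper}, applied to pairs, therefore gives
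\begin{equation}\label{eq:delay}
(\alpha,\alpha')\text{ is revealing}\iff R(\alpha)\cap R'(\alpha')\ne\emptyset\ \text{ and }\ R(\alpha)\cap R'(\alpha')\cap A=\emptyset .
\end{equation}
Membership in $R'(\alpha')$ depends only on the type. Indeed, once $t_1',\dots,t_m'$ are chosen, each $x_j$ with $j>m$ only has to enable a string with projection $P_{m+1}(t_m')$, and $x_m$ always does. So we regard all these sets as sets of types. A breadth-first search backwards from $R'(\epsilon)=X^k$ finds the at most $2^B$ sets $R'(\alpha')$ with $|\alpha'|\le K$.

We avoid examining all pairs of sets. For each type $\tau$, mark $R'\cap A$ for every set $R'$ found that contains $\tau$. Then mark all supersets of marked sets, by one pass over the $2^B$ sets of types in order of size. By \eqref{eq:delay}, there is a violation iff, for some state $R$ of $\Obs(V)$ and some $\tau\in R$, the complement of $R$ is marked for $\tau$.
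\end{proof}

\begin{remark}
The proofs of this section apply unchanged to nondeterministic automata, with runs in place of strings and all tuples of initial states initial in $V$. They also apply when each $P_i$ maps events to labels or to $\epsilon$. Hence order-2 bygone-state opacity is decidable in time $2^{n^2}(n|\Sigma|)^{O(1)}$ in the labelled model of \citet{zhang2026}.
\end{remark}

\section{Optimality of the Verification}\label{sec:lower}

In this section, we build a system in which almost every type stores one bit of $R(\alpha)$, and the observation $\alpha$ is forced to run a program on these bits. Only $O(\log^2n)$ states are spent on control, which is why the leading constant is preserved.

\subsection{Construction of the System}\label{sec:construction}

A \emph{controller} is a nondeterministic Turing machine with one tape of $\ell$ cells and a given initial configuration. Each of its instructions carries a \emph{tag} from $\{\mathsf{rot},\mathsf{swp},\mathsf{del},\mathsf{cpy},\mathsf{nop}\}$. It also carries a \emph{precondition}, a possibly empty word of length at most $\ell$, and applies only if the tape begins with that word. A \emph{computation} is a sequence of instructions that can be executed from the initial configuration without leaving the tape. It is \emph{accepting} if it ends in an accepting control state.

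Given a controller and an integer $d\ge2k$, we define a system with these events:
\begin{itemize}
\item the instructions and an end marker $\#$, observed by all agents;
\item $u$ and $u'$, observed by all agents except the intruder;
\item $e_1,\dots,e_{m+1}$, where $e_j$ is observed only by agent $j$;
\item two \emph{silent} events, observed by nobody.
\end{itemize}
Its states are those of the set $F$ from Lemma~\ref{lem:F}, the initial state $x_0$, and the states below, all distinct.

\emph{Data.} On the states $D=\{1,\dots,d\}$, an instruction acts according to its tag. The tag $\mathsf{rot}$ maps $x$ to $x+1$ cyclically, and $\mathsf{swp}$ exchanges $1$ and $2$ and fixes the rest. The tag $\mathsf{del}$ is undefined at $1$ and fixes the rest. The tags $\mathsf{cpy}$ and $\mathsf{nop}$ fix every state. We call $1,\dots,k$ the \emph{ports}.

\emph{Filter.} For a port $p$, let $\lambda(p)=\min(p,m+1)$ and
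\[
w_p=e_1^{c_1}\cdots e_{m+1}^{c_{m+1}},\qquad c_j=|\{2,\dots,\lambda(p)\}\setminus\{j\}| .
\]
For $m=1$ this is simply $w_1=\epsilon$ and $w_p=e_1$ for $p>1$. A path of new states, labelled $uw_p$, leads from $p$ to a state $\bar p$. From $\bar p$, every instruction tagged $\mathsf{cpy}$ leads to $k+p\in D$. The event $\#$ leads from $\bar p$ to $x^*$ if $p\le m$, and to $y_{p-m}$ otherwise.

\emph{Checkers.} There is a trap state $\bot$ with a self-loop for each event of $\Sigma_1$. For each $j\le\ell$ there is a \emph{checker}, whose states record a control state, a head position and the content of cell $j$, initially as in the initial configuration. On an instruction, the checker goes to $\bot$ if
\begin{itemize}
\item the instruction belongs to another control state or moves the head off the tape, or
\item the head is at $j$ and the instruction expects another symbol, or
\item the precondition has a $j$th symbol, and it differs from the recorded content.
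\end{itemize}
Otherwise the checker updates its record. On $e_1$ it goes to $\bot$. On $\#$ it goes to $\bot$, unless its control state is accepting, in which case $\#$ is undefined. Along a computation all records are correct, and the first inapplicable instruction is caught by some checker. Hence a sequence of instructions is a computation iff it takes no checker to $\bot$.

\emph{Spectator.} The event $u'$ leads from $x_0$ to a state $g$. This state has a self-loop for each instruction, and $\#$ leads from $g$ to $x^*$.

\emph{Silent transitions.} A binary tree with silent edges and new inner nodes leads from $x_0$ to the ports and to the initial states of the checkers. A second such tree, with a new root, leads to the states of $F$. We call $g$, $\bot$ and the checker states \emph{guards}. From each guard, the first silent event leads to the root of the second tree. Each state of $F$ has a silent self-loop and no other outgoing transition.

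For a fixed number of control states and tape symbols, the system has $d+O(\ell^2)$ states. The second term does not depend on $d$, the instructions or the initial tape.

The purpose of the filter is to recognize the order of the ports in a tuple.

\begin{lemma}\label{lem:filter}
Say that a tuple of ports $(p_1,\dots,p_k)$ \emph{passes} if $(w_{p_1},\dots,w_{p_k})$ is linked with observation $\epsilon$. The tuple $(1,\dots,k)$ passes. Every passing tuple has $p_i\le i$ for all $i\le m$. If it has an entry larger than $m$, then $p_i=i$ for all $i\le m$.
\end{lemma}

\begin{proof}
We have $P_1(w_p)=\epsilon$ iff $p=1$. For $j\ge2$, we have $P_j(w_p)=P_j(w_q)$ iff $\lambda(p)=\lambda(q)$ or $\{\lambda(p),\lambda(q)\}=\{j-1,j\}$. This gives the first claim. In a passing tuple $p_1=1$. By induction on $i=2,\dots,m$, either $p_i=p_{i-1}\le i-1$, or $p_{i-1}=i-1$ and $p_i=i$. This gives the second claim. If $p_j>m$, then $j>m$, and $P_{m+1}(w_{p_j})=P_{m+1}(w_{p_m})$ forces $p_m=m$. The second alternative must then hold for every $i$.
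\end{proof}

A \emph{register} is an object $(x_1,\dots,x_m,\{x_{m+1},\dots,x_k\})$ with distinct $x_1,\dots,x_k\in D$. These $k$ states form its \emph{support}. For a sequence $\beta$ of instructions, the \emph{memory} $M(\beta)$ is the set of registers with $(x_1,\dots,x_k)\in R(\beta)$. It is well defined by Proposition~\ref{prop:obs}. Let $h$ and $h'$ be the registers given by $(1,\dots,k)$ and $(k+1,\dots,2k)$.

\begin{lemma}\label{lem:memory}
$M(\epsilon)$ consists of the registers whose support is the set of ports. Appending an instruction changes the memory according to its tag:
\begin{itemize}
\item $\mathsf{rot}$, $\mathsf{swp}$ and $\mathsf{nop}$ apply their permutation of $D$ to all registers;
\item $\mathsf{del}$ removes the registers whose support contains $1$;
\item $\mathsf{cpy}$ adds $h'$ if $h$ is present, and does nothing else.
\end{itemize}
\end{lemma}

\begin{proof}
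A string that ends in $D$ consists of a silent path to a port, followed by segments. A segment is either \emph{short}, a single instruction, or \emph{long}, of the form $uw_p\iota$ with $\iota$ tagged $\mathsf{cpy}$. A long segment leads from $p$ to $k+p$.

All agents observe the instructions. Hence a tuple of such strings is linked iff the strings have the same sequence of instructions and their corresponding segments are linked. In particular $R(\epsilon)\cap D^k=\{1,\dots,k\}^k$.

Agents $2,\dots,m+1$ observe $u$, so corresponding segments of a linked tuple are all short or all long. Short segments are always linked, and apply the same injective partial map to every coordinate. Long segments with observation $\iota$ take $(p_1,\dots,p_k)$ to $(k+p_1,\dots,k+p_k)$, and are available exactly when $(p_1,\dots,p_k)$ passes. In both cases the result has distinct entries iff the starting tuple does. A passing tuple with distinct entries contains the port $k>m$, so it represents $h$ by Lemma~\ref{lem:filter}. Since $(1,\dots,k)$ does pass, long segments contribute exactly $h'$, and do so exactly when $h$ is present.
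\end{proof}

\begin{proposition}\label{prop:reveal}
The revealing observations are exactly the words $\beta\#$ such that $\beta$ is an accepting computation and $h\notin M(\beta)$.
\end{proposition}

\begin{proof}
Suppose first that $\alpha\in\Sigma_1^*$ has no prefix $\beta\#$ with $\beta$ an accepting computation. Then some checker reads all of $\alpha$, possibly after falling into $\bot$. So a string $t$ with $P_1(t)=\alpha$ ends in a guard, and $F\subseteq\hat X(t)$. The constant chain shows that $\alpha$ is not revealing.

Now let $\beta$ be an accepting computation. A string with observation $\beta\#$ cannot enter a checker, since it could not execute $\#$ afterwards. It therefore executes $\#$ at $g$ or at some $\bar p$, and ends in $F$. In particular, no proper extension of $\beta\#$ can be observed. The word $\beta\#$ itself is observed along $u'\beta\#$.

Consider a linked tuple in $\LG^k$ with observation $\beta\#$. Its strings agree on the instructions, $\#$, $u$ and $u'$. If they contain $u'$, they all end in $x^*$, and $\{x^*\}$ is not ambiguous.

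Otherwise $t_1$ contains $u$, so all the strings do. Up to final silent loops, they have the form $t_i=s_iuw_{p_i}\#$, where $s_i$ ends in the port $p_i$. Splitting into segments as in Lemma~\ref{lem:memory}, the tuples $(p_1,\dots,p_k)$ that arise are exactly the passing tuples in $R(\beta)$. By Lemma~\ref{lem:filter} we have $p_m\le m$, so $\delta(t_m)=x^*$. By Lemma~\ref{lem:F}, the final tuple is ambiguous iff $\{\delta(t_m),\dots,\delta(t_k)\}=F$, that is, iff $\{p_{m+1},\dots,p_k\}=\{m+1,\dots,k\}$. By Lemma~\ref{lem:filter} again, such a passing tuple lies in $R(\beta)$ iff $h\in M(\beta)$. Theorem~\ref{thm:upper} completes the proof.
\end{proof}

\subsection{Simulation of Programs}

The controller can change the memory but cannot read it. We now show that it can guess the contents, and that wrong guesses can be excluded.

An \emph{array program} $\Pi$ is a fixed nondeterministic Turing machine with $O(\log n)$ bits of local memory. That memory initially holds $n$, an array length $N$, and a \emph{parameter} of $O(\log n)$ bits. By writing an address, the program can read or write one of $N$ array bits, all initially $0$. It can likewise read a bit of an optional \emph{input} $\xi$ of length $n^{O(1)}$.

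\begin{proposition}\label{prop:sim}
For every array program $\Pi$ there is $N(n)=n^k/r!-O(n^{k-1}\log^2n)$ with the following property. For all large $n$, every task of width $r$ on an $n$-element set $X$, and every parameter and input, there is a live system $G$ on $X$ with $O(1+|\xi|)$ events such that:
\begin{enumerate}
\item[(a)] $G$ has a revealing observation iff $\Pi$ accepts with an array of length $N(n)$;
\item[(b)] each revealing observation is longer than the number of array accesses in some accepting run of $\Pi$.
\end{enumerate}
The system can be constructed in work space $O(\log n)$. If there is no input, its alphabet and observable event sets depend only on $\Pi$, $m$ and $r$.
\end{proposition}

\begin{proof}
We describe a controller with $\ell=O(\log n)$, whose control states and tape symbols depend only on $\Pi$, $m$ and $r$. We then choose $d=n-O(\log^2n)$ so that the system has exactly $n$ states. The initial tape holds $d$ and the initial local memory of $\Pi$. Internal steps are tagged $\mathsf{nop}$. For each position of $\xi$ we provide $O(1)$ instructions that have its address as precondition and load its bit into the control state. The effect of all other steps is given by Lemma~\ref{lem:memory}.

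\emph{Step 1: addressing.} The sequence $\mathsf{rot}^{d-i+1}\,\mathsf{swp}\,\mathsf{rot}^{i-1}$ exchanges $i$ and $i+1$. So the controller can apply any transposition of $D$, using $O(1)$ counters. Conjugating $\mathsf{del}$ gives an operation $\mathrm{Del}(x)$, which removes the registers whose support contains $x$. If $c$ and $c'$ are registers with disjoint supports, a product of at most $2k$ transpositions takes them to $h$ and $h'$. Conjugating $\mathsf{cpy}$ by this product gives $\mathrm{Copy}(c,c')$, which adds $c'$ if $c$ is present and does nothing else.

Reserve the states $1,\dots,3k+1$. The register $h$ is present initially and serves as a constant. The register $h'$ is absent initially and serves as an \emph{alarm}. Let $h''$ be a register on $2k+1,\dots,3k$, and let $s=3k+1$. A register is \emph{working} if its support avoids the reserved states. With $d'=d-3k-1$, the number of working registers is
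\[
N(n)=\frac{d'(d'-1)\cdots(d'-k+1)}{r!}=\frac{n^k}{r!}-O(n^{k-1}\log^2n).
\]
They can be enumerated in space $O(\log n)$. The $i$th one represents array bit $i$, with presence meaning $1$. Between the operations below, the memory contains only the registers of $M(\epsilon)$, working registers, and possibly the alarm.

\emph{Step 2: setting and clearing.} To set a working register $c$, perform $\mathrm{Copy}(h,c)$. To clear it, choose $x$ in its support. For each working register $b\ne c$ whose support contains $x$, let $b^s$ be $b$ with $x$ replaced by $s$, and perform
\[
\mathrm{Copy}(b,h''),\qquad\mathrm{Copy}(h'',b^s),\qquad\mathrm{Del}(2k+1).
\]
Afterwards $b^s$ is present iff $b$ is. Now perform $\mathrm{Del}(x)$ and exchange $x$ with $s$. The net effect is to remove $c$ and nothing else.

\emph{Step 3: reading and writing.} To read $c$, guess a bit $v$ and return it. If $v=0$, perform $\mathrm{Copy}(c,h')$; if $v=1$, set $c$. To write $v'$ into $c$, first read $c$, obtaining $v$. Then set or clear $c$ according to $v'$, and add $v'-v$ to a binary counter on the tape. The counter starts at $0$, and the controller blocks if it leaves $\{0,\dots,N(n)\}$.

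A wrong guess $0$ raises the alarm, which none of these operations removes. A wrong guess $1$ adds a working register and leaves the counter unchanged. A correct guess changes nothing. If the alarm is absent after a read, then $c$ has the guessed value, so the rest of a write changes the counter and the number of present working registers equally. Therefore, after each operation and as long as the alarm is absent,
\begin{equation}\label{eq:count}
(\text{number of working registers present})-(\text{counter})=\text{number of wrong guesses}.
\end{equation}

\emph{Step 4: acceptance.} The controller simulates $\Pi$ with these operations. When $\Pi$ accepts, it writes $0$ into every working register, and blocks unless the counter is $0$. It then exchanges $p$ with $k+p$ for every port $p$, which moves the alarm to $h$, and accepts.

An accepting run of $\Pi$, simulated with correct guesses, gives an accepting computation $\beta$ with $h\notin M(\beta)$. Conversely, in any such computation the alarm was never raised, and both terms on the left of \eqref{eq:count} are finally $0$. All guesses were therefore correct, and $\beta$ simulates an accepting run of $\Pi$, with at least one instruction per array access. Proposition~\ref{prop:reveal} gives (a) and (b).

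Finally, $F$ and $x^*$ can be found by trying all tuples of $r+1$ states. The other states of the construction are named by $X\setminus F$ in order, and the transitions can be listed using $O(1)$ counters. Every state has an outgoing transition by construction.
\end{proof}

\subsection{Lower Bounds}

We use the nondeterministic space hierarchy theorem in the form that follows from \citet{immerman1988} and \citet{szelepcsenyi1988}: if $f(\nu)\ge\log\nu$ is space constructible, then some binary language in $\mathrm{NSPACE}(f)$ lies in $\mathrm{NSPACE}(f')$ for no $f'=o(f)$. SETH \citep{impagliazzo2001} is the hypothesis that for every $\varepsilon>0$ there is $\kappa$ such that $\kappa$-SAT with $v$ variables has no deterministic $O(2^{(1-\varepsilon)v})$-time algorithm. A family of tasks $T_n$ on $\{1,\dots,n\}$, given for all large $n$, is \emph{logspace-uniform} if $T_n$ can be listed in work space $O(\log n)$.

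We can now state the main theorem.

\begin{theorem}\label{thm:main}
Fix $m,r\ge1$ and let $k=m+r$.
\begin{enumerate}
\item[(i)] There are a fixed alphabet and fixed observable event sets such that, for all large $n$ and every task of width $r$ on an $n$-element set $X$, some live system on $X$ is not high-order opaque, and all its revealing observations have length at least
\[
2^{\,n^k/r!-O(n^{k-1}\log^2n)} .
\]
Every finite automaton, deterministic or not, that recognizes these observations has at least that many states.
\end{enumerate}
Now let the task of each $n$-state system be $T_n$, for any logspace-uniform family of width $r$.
\begin{enumerate}
\item[(ii)] There are a fixed alphabet and fixed observable event sets for which no nondeterministic algorithm recognizes the non-opaque systems in space $o(n^k)$.
\item[(iii)] Assume SETH, and let the alphabet and the observable event sets be part of the input. For no $\varepsilon>0$ can high-order opacity be decided in deterministic time $2^{(1-\varepsilon)n^k/r!}(n|\Sigma|)^{O(1)}$.
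\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\Pi$ count in binary on its array from $0$ to $2^N-1$ and then accept. It makes at least $2^N-1$ array accesses. By Proposition~\ref{prop:sim}, revealing observations exist and have length at least $2^{N(n)}$. A finite automaton with a nonempty language accepts a word shorter than its number of states.

(ii) Take a language $L$ from the hierarchy theorem with $f(\nu)=2^{k\nu}$. For some constant $C$, it is accepted by a nondeterministic machine that uses one binary work tape of $C2^{k\nu}$ cells on words of length $\nu$. Let $\Pi$ simulate this machine, with the word as its parameter, the work tape in its array, and the head positions in its local memory. Choose an integer $C'$ with $(C')^k/r!>C$ and put $n=C'2^\nu$. Then $N(n)\ge C2^{k\nu}$ for large $\nu$. By Proposition~\ref{prop:sim}, the word belongs to $L$ iff the resulting system is not high-order opaque, and the alphabet does not depend on the word.

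Suppose that an algorithm using space $o(n^k)$ exists. Run it on this system, recomputing each symbol of the description when it is needed. This recognizes $L$ in nondeterministic space $o(n^k)+O(\log n)=o(2^{k\nu})$, a contradiction.

(iii) Fix $\kappa$, and take a $\kappa$-CNF formula with $v$ variables. After removing repeated clauses, its length is $v^{O(1)}$. Let $\Pi$ receive the formula as input, guess an assignment into its array, and check the clauses one by one. Choose the least admissible $n$ with $N(n)\ge v$. Then $n^k/r!=(1+o(1))v$. Proposition~\ref{prop:sim} gives, in polynomial time, a system with $v^{O(1)}$ events that is not high-order opaque iff the formula is satisfiable. An algorithm as in (iii) would thus solve $\kappa$-SAT in time $O(2^{(1-\varepsilon/2)v})$. Since $\varepsilon$ does not depend on $\kappa$, this contradicts SETH.
\end{proof}

The three parts match the length, space and time bounds of Theorem~\ref{thm:upper}. Together with Proposition~\ref{prop:pairs}, the two theorems give the following replacement for Theorem~2 of \citet{cui2022}.

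\begin{corollary}\label{cor:pairs}
Let $m=1$ and let $\Tspec$ be a nontrivial pair task on $n$ states. Consider the length of a shortest revealing observation of a non-opaque system, and the size of a smallest automaton that recognizes the revealing observations. In the worst case over systems and observable event sets, each of these quantities is
\[
2^{\,n^2-O(n\log^2n)}\ \text{ if $\approx$ is transitive},\qquad 2^{\,n^3/2-O(n^2\log^2n)}\ \text{ otherwise}.
\]
\end{corollary}

Thus, for tasks with non-transitive compatibility, no observer whose states are sets of state pairs can recognize the revealing observations of all systems, whatever its update rule.

\begin{corollary}
For the tasks $\binom X{r+1}$ and every $K\in\mathbb N\cup\{\infty\}$, the length, space and time bounds of Theorem~\ref{thm:main} hold for $K$-step high-order opacity, under the same assumptions. In particular, under SETH and for growing alphabets, the exponent $n^2$ for order-2 bygone-state opacity cannot be replaced by $(1-\varepsilon)n^2$.
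\end{corollary}

\begin{proof}
In Section~\ref{sec:construction}, put each guard on its own cycle through $r$ new states, labelled by the second silent event. This adds $O(\ell^2)$ states and does not affect Propositions~\ref{prop:reveal} and~\ref{prop:sim}.

Let $\alpha\alpha'\in P_1(\LG)$ with $\alpha'\ne\epsilon$. By the proof of Proposition~\ref{prop:reveal}, this observation is produced either through a checker or by a string $u'\beta\#$. In both cases, every event that the intruder observes is executed at a guard. Cut the string into $(t,t')$ just before the first event of $\alpha'$. Then $\hat X(t,t')$ contains the $r+1$ states of the cycle through $\delta(t)$, so it is ambiguous, and $(\alpha,\alpha')$ is not revealing.

By \eqref{eq:delay}, $(\alpha,\epsilon)$ is revealing iff $\alpha$ is. Hence the violations of these systems are the same for every $K$ as in Definition~\ref{def:hoo}.
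\end{proof}

\section{Conclusion}\label{sec:con}

In this paper, we showed that the worst-case cost of high-order opacity is governed by the number $m$ of agents above the user and the width $r$ of the task. For fixed $m,r\ge1$, shortest violations and smallest observers have worst-case size $2^{(1+o(1))n^{m+r}/r!}$, for every task of that width. Under SETH, for uniform tasks and growing alphabets, the same exponent is optimal for running time. In the original setting it is $n^2$ for nontrivial tasks with transitive compatibility and $n^3/2$ for the others.

Two questions remain open. Our time bound needs an alphabet of polynomial size, and we do not know a matching time bound over a fixed alphabet. Also, our lower bounds for $m\ge2$ use agents with different observable event sets. When the same two agents alternate along the chain, Theorem~\ref{thm:upper} still applies, but we do not know whether its exponent is optimal.

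\end{document}
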